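# THE LIMIT OF ROBUST LINEAR RESAMPLING IN HIGH DIMENSIONAL REGRESSION: A THRESHOLD AT $p/n=2/\pi$ FOR NORMAL REGRESSORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine when resampling can estimate the variance of a least squares contrast under independent heteroskedastic errors with bounded fourth moments and variances bounded away from zero. We allow every scheme whose replicates are linear in the residuals, which includes the usual bootstraps and jackknives. For an arbitrary sequence of designs, some such scheme is consistent if and only if the value of an explicit convex programme tends to zero. In that case a generalised bootstrap with correlated weights is consistent. The same condition decides whether an estimator of any form can be consistent when the linear model holds and conservative when it fails. For normal regressors with $p/n\to\kappa\in(0,1)$, the condition holds exactly when $\kappa\le2/\pi$, although the variance remains estimable for every $\kappa<1$. Beyond the threshold we find the smallest factor by which a conservative estimator must overestimate the variance.

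*Key words and phrases:* Bootstrap, dimension asymptotics, heteroskedasticity, jackknife, misspecification, phase transition, variance estimation.

## 1. Introduction

Since Efron (1979) and Wu (1986), many resampling schemes have been proposed for the variance of the least squares estimate. For a fixed number $p$ of regressors, Liu and Singh (1992) divided them into an efficient E-class and a robust R-class. Members of the R-class remain consistent under heteroskedasticity. Chatterjee and Bose (2000) placed a large family, the uncorrelated weights bootstrap (UBS), in the R-class, and proved its consistency when $p^2/n\to0$. We ask how many regressors a robust scheme can accommodate when the scheme may be chosen freely.

Let $\mathbf X$ be an $n\times p$ matrix of rank $p<n$, and let

$$\mathbf y=\mathbf f+\mathbf e,\qquad \mathbf f=E\mathbf y .\tag{1.1}$$

The linear model is *correct* if $\mathbf f=\mathbf X\beta$ for some $\beta$. Let $\hat\beta$ be the least squares estimate. We scale the contrast $\xi$ so that $\xi^T(\mathbf X^T\mathbf X)^{-1}\xi=1$. Then

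$$\xi^T\hat\beta=a^T\mathbf y,\qquad a=\mathbf X(\mathbf X^T\mathbf X)^{-1}\xi,\qquad\|a\|=1 .$$

The quantity to be estimated is $V_n=\operatorname{Var}(\xi^T\hat\beta)=\sum a_i^2\tau_i^2$, where $\tau_i^2=Ee_i^2$.

We write $\mathbf P$ for the projection on the column space of $\mathbf X$, and $\mathbf M=\mathbf I-\mathbf P=\mathbf Q\mathbf Q^T$ with $\mathbf Q^T\mathbf Q=\mathbf I_{n-p}$. Also $\mathbf D=\operatorname{diag}(a)$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\circ$ is the entrywise product, and inequalities are in the nonnegative definite order.

Let $\mathcal P_K$ be the set of laws (1.1) in which $\mathbf f$ is arbitrary and the $e_i$ are independent with $\tau_i^2\ge1/K$ and $Ee_i^4\le K$. Let $\mathcal P_K^0$ be the subset on which the model is correct. An estimator $\hat V$ is **robust** if, for all $K$ and $\epsilon>0$,

$$\sup_{\mathcal P_K^0}P\big[|\hat V/V_n-1|>\epsilon\big]\to0 .\tag{1.2}$$

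This is the consistency property of the R-class. It is **safe** if, for all $K$ and $\epsilon>0$,

$$\sup_{\mathcal P_K}P\big[\hat V<(1-\epsilon)V_n\big]\to0 .\tag{1.3}$$

In low dimension the sandwich estimator has both properties. Conservatism is all that can be asked when the mean is misspecified; see Kuchibhotla, Brown and Buja (2018).

A **linear resampling scheme** has centred replicates $b^T\mathbf y$, where $b$ is a random vector drawn independently of $\mathbf y$, with $\mathbf X^Tb=0$. The law of $b$ may depend on $\mathbf X$ and $\xi$ in any way. Writing $\mathrm E_B$ for expectation over $b$, and assuming $\mathrm E_B\|b\|^2<\infty$, the variance estimate is

$$\hat V=\mathrm E_B(b^T\mathbf y)^2=\mathbf y^T\mathbf A\mathbf y,\qquad \mathbf A=\mathrm E_Bbb^T\ge0,\quad \mathbf A\mathbf X=0 .\tag{1.4}$$

Every such $\mathbf A$ arises, by taking $b\sim N(0,\mathbf A)$. The residual, wild and paired bootstraps, the delete-$d$ jackknives and the UBS all have this form, with any rescaling or leverage correction.

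Our first theorem holds for arbitrary designs. To obtain an explicit threshold we use two further conditions. The first is

$$\mathbf X=(\mathbf X_0,\mathbf Z),\qquad p/n\to\kappa\in(0,1).\tag{1.5}$$

Here $\mathbf X_0$ is non-random with $o(n)$ columns, possibly none. The rows of $\mathbf Z$ are i.i.d. $N(0,\Sigma_n)$ with arbitrary $\Sigma_n>0$, and the direction of $\xi$ is non-random. The second is that, for some random variable $\alpha$ with $E\alpha^2=1$,

$$\text{the empirical law of }n^{1/2}a_1,\dots,n^{1/2}a_n\text{ converges weakly in probability to the law of }\alpha .\tag{1.6}$$

For any contrast of the coefficients of $\mathbf Z$, (1.6) holds with $\alpha\sim N(0,1)$; see Section 4. When $\mathbf X$ is random, (1.1)–(1.4) are read conditionally on $\mathbf X$, and limits are in probability.

Under (1.5) and (1.6) we show that a robust linear resampling scheme exists if and only if $\kappa\le(E|\alpha|)^2$. For normal $\alpha$ this bound is $2/\pi\approx0.637$. Beyond it, one can change the error variances so that every linear combination of the residuals becomes less variable while $\xi^T\hat\beta$ becomes more variable.

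Resampling with growing $p$ goes back to Bickel and Freedman (1983) and Mammen (1993). El Karoui and Purdom (2018) showed that the standard schemes fail when $p/n\to\kappa>0$, and proposed corrections for normal regressors and identically distributed errors. See also Clarté et al. (2024).

Under heteroskedasticity, the available remedies for $\kappa>0$ are analytic. Cattaneo, Jansson and Newey (2018) proved consistency of the estimator of Hartley, Rao and Kiefer (1969) for leverages bounded below $1/2$; see also Dobriban, Su, Yang and Zhang (2024). Kline, Saggio and Sølvsten (2020) and Jochmans (2022) allow larger leverages under bounds on $\mathbf X\beta$. These estimators are quadratic forms that need not be nonnegative definite. Chen (2026) studies when the residuals identify the variance. Exact nonnegative unbiased estimation of variance components is an older subject; see Pukelsheim (1981). To our knowledge, neither the characterisation nor the threshold given here appears in this literature.

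## 2. The Resampling Scheme

For an $n\times n$ correlation matrix $\mathbf C$, define

$$\delta(\mathbf C)=\operatorname{tr}(\mathbf P\mathbf D\mathbf C\mathbf D)+\|\mathbf D\mathbf C\mathbf D\|_F^2,\qquad \delta_n=\min_{\mathbf C}\delta(\mathbf C).\tag{2.1}$$

This is a convex programme that involves only $\mathbf X$ and $\xi$. Let $\mathbf C$ be a minimiser and draw $W\sim N(0,\mathbf C)$. Fix any positive sequence $\sigma_n\to0$. Let $\tilde W_i$ be $W_i$ clipped to $[-1/(2\sigma_n),1/(2\sigma_n)]$, and put

$$w_i=1+\sigma_n\tilde W_i\in[1/2,3/2],\qquad \mathbf W_D=\operatorname{diag}(w_1,\dots,w_n).$$

The bootstrap estimates are

$$\hat\beta_B=(\mathbf X^T\mathbf W_D\mathbf X)^{-1}\mathbf X^T\mathbf W_D\mathbf y,\qquad V_{\rm BBS}=\sigma_n^{-2}\mathrm E_B\big[\xi^T(\hat\beta_B-\hat\beta)\big]^2 .\tag{2.2}$$

We call this the *balanced weights bootstrap* (BBS). The weighted design matrix is never singular, so no condition on submatrices of $\mathbf X$ is needed.

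The scheme rests on an identity. If the weights satisfy the balance equation $\mathbf X^T\mathbf D\tilde W=0$ and the model is correct, then by (5.3) below

$$\sigma_n^{-1}\xi^T(\hat\beta_B-\hat\beta)=\sum_{i=1}^n\tilde W_ia_ie_i .$$

The right side contains the unobserved errors themselves, however large $p$ is. The first term of (2.1) measures the failure of balance. The second term prevents the weights from being so strongly correlated that the replicates carry little information.

The choice $\mathbf C=\mathbf I$ gives uncorrelated weights. Since $a_i^2\le\mathbf P_{ii}$,

$$\delta(\mathbf I)=\sum a_i^2\mathbf P_{ii}+\sum a_i^4\le2\max_i\mathbf P_{ii}.$$

Under the design conditions of Chatterjee and Bose (2000) this is $O(p/n)$. Correlation between the weights is what allows $\delta_n\to0$ when the leverages do not vanish.

Balancing equations are familiar in survey sampling (Deville and Tillé (2004)). Correlation matrices with a prescribed null space are studied by Saunderson, Chandrasekaran, Parrilo and Willsky (2012). The first term of (2.1) is the objective of the PhaseCut relaxation of Waldspurger, d'Aspremont and Mallat (2015).

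## 3. Main Results

Put $r_n=E(W_1-\tilde W_1)^2$, which tends to zero.

**Theorem 3.1.** *For any sequence of designs and contrasts, the following are equivalent.*

(i) $\delta_n\to0$.

(ii) *$V_{\rm BBS}$ is robust.*

(iii) *Some linear resampling estimator is robust.*

(iv) *Some estimator, of any form, is both robust and safe.*

*For every $n$, with $c_K$ depending only on $K$,*

$$\sup_{\mathcal P_K^0}E\big(V_{\rm BBS}^{1/2}-V_n^{1/2}\big)^2\le c_K(\delta_n+r_n).\tag{3.1}$$

*Under* (i), *$V_{\rm BBS}$ is also safe. Moreover, the Kolmogorov distance between the bootstrap law of $\sigma_n^{-1}\xi^T(\hat\beta_B-\hat\beta)$ and the law of $\xi^T(\hat\beta-\beta)$ then tends to zero in probability, uniformly over $\mathcal P_K^0$.*

Thus one generalised bootstrap succeeds whenever any robust and safe method exists. Its error can be bounded from the design before $\mathbf y$ is seen.

**Theorem 3.2.** *Assume* (1.5) *and* (1.6). *Then* (i)–(iv) *hold if and only if*

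$$\kappa\le(E|\alpha|)^2 .$$

*In particular, for any contrast of the coefficients of the normal regressors, they hold if and only if $\kappa\le2/\pi$.*

In sample terms, the criterion compares $p$ with $(\sum|a_i|)^2$.

Now suppose $\kappa>(E|\alpha|)^2$. For $t=\max(|\alpha|,\ell)$, the ratio $(Et)^2/Et^2$ is continuous in $\ell$, equals $(E|\alpha|)^2$ at $\ell=0$, and tends to $1$ as $\ell\to\infty$. Take the smallest $\ell>0$ for which

$$(Et)^2=\kappa Et^2,\qquad\text{and put }\rho=Et^2>1 .\tag{3.2}$$

**Theorem 3.3.** *Assume* (1.5), (1.6) *and $\kappa>(E|\alpha|)^2$. Let $\epsilon>0$.*

(a) *There are diagonal matrices $\mathbf T$, depending on $a$, with entries bounded away from $0$ and $\infty$, such that with probability tending to one*

$$\mathbf Q^T\mathbf T\mathbf Q<\mathbf I\qquad\text{and}\qquad a^T\mathbf Ta\ge\rho-\epsilon .$$

(b) *Let $P_\beta$ denote the law $N(\mathbf X\beta,\mathbf I)$. Every safe estimator satisfies*

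$$\sup_\beta P_\beta\big[\hat V\ge(\rho-\epsilon)V_n\big]\to1 .$$

(c) *There is a safe linear resampling estimator with $\hat V/V_n\to\rho$ in probability, uniformly over the homoskedastic laws in $\mathcal P_K^0$.*

Part (a) also rules out robust estimation of the distribution by a linear scheme. Passing from $N(0,\mathbf I)$ errors to $N(0,\mathbf T)$ errors cannot decrease $P[|b^T\mathbf e|\le1]$. For small $\epsilon$, it decreases $P[|a^T\mathbf e|\le1]$ by a fixed amount.

The variances in part (a) depend on the whole design. The threshold is the same when the data pairs are i.i.d. and each variance depends only on its own regressor.

**Theorem 3.4.** *Let the pairs $(\mathbf x_i,y_i)$ be i.i.d. with $\mathbf x_i\sim N(0,\Sigma)$ and $y_i=\mathbf x_i^T\beta+\tau(\mathbf x_i)\varepsilon_i$. Here $\varepsilon_i\sim N(0,1)$ is independent of $\mathbf x_i$, and $1\le\tau^2\le3$. Let the contrast be the first coefficient, let $V_n$ be its variance given $\mathbf X$, and let $p/n\to\kappa\in(0,1)$. A linear resampling estimator with $\hat V/V_n\to1$ in unconditional probability, uniformly in $\Sigma>0$, $\beta$ and $\tau$, exists if and only if $\kappa\le2/\pi$.*

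The obstruction is not special to normal designs. The next theorem concerns the contrast $\xi\propto\mathbf X^Td$, where $d$ is one of the regressors. This is the slope of the mean response on $d$ alone, and $a=d/\|d\|$. For this contrast, no choice of the other regressors improves the threshold.

**Theorem 3.5.** *Let $\mathbf X=(d,\mathbf Z)$, $\xi\propto\mathbf X^Td$ and $p/n\to\kappa\in(0,1)$. Suppose the $d_i$ are i.i.d. from a fixed continuous law with $Ed_i^2=1$ and $E|d_i|=\mu$.*

(a) *If $\kappa>\mu^2$, then for every sequence of non-random $\mathbf Z$ of full rank,*

$$\liminf E\delta_n\ge\Big[\sqrt{\kappa(1-\mu^2)}-\mu\sqrt{1-\kappa}\Big]^2>0 .$$

(b) *Suppose $\kappa\le\mu^2$ and $\mathbf Z$ is independent of $d$, with i.i.d. entries from a fixed law with mean $0$, variance $1$ and finite fourth moment. Then $\delta_n\to0$ in probability.*

Finally, the variance itself does not cease to be estimable at $2/\pi$. The estimator of Hartley, Rao and Kiefer (1969) is $V_H=\sum u_i(\mathbf M\mathbf y)_i^2$, with $u=(\mathbf M\circ\mathbf M)^{-1}(a\circ a)$.

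**Proposition 3.1.** *Assume* (1.5) *with $\mathbf X_0$ absent. Then $V_H$ is robust for every $\kappa\in(0,1)$.*

By Theorem 3.2, it cannot be safe when $\kappa>2/\pi$.

## 4. Some Numerical Illustrations

The figures in this section are evaluations of the limiting formulas, not simulations.

**Example 1.** Under (1.5), let $\xi$ involve only the coefficients of $\mathbf Z$. Then $\mathbf X_0^Ta=0$. By the invariance in the proof of Lemma 5.3, $a$ is uniform on the unit sphere orthogonal to $\mathbf X_0$. As $\mathbf X_0$ has $o(n)$ columns, $n^{1/2}a$ can be coupled with $g\sim N(0,\mathbf I)$ so that $\|n^{1/2}a-g\|^2=o_P(n)$. Hence $\alpha\sim N(0,1)$.

Table 1 compares the optimal factor of Theorem 3.3 with that of the delete-1 jackknife $\sum_i[\xi^T(\hat\beta_{(i)}-\hat\beta)]^2$. For unit error variances the latter has mean $\sum a_i^2/\mathbf M_{ii}$, which tends to $1/(1-\kappa)$ when all regressors are normal.

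Table 1. Limiting overestimation factor under homoskedasticity.

| $\ell$ | $\kappa$ | best safe estimator | jackknife |
|---|---|---|---|
| 0 | 0.637 | 1.00 | 2.75 |
| 0.5 | 0.753 | 1.06 | 4.05 |
| 1 | 0.917 | 1.48 | 12.1 |
| 1.5 | 0.983 | 2.47 | 58.5 |

**Example 2.** Let $\mathbf X_0$ consist of an intercept and a treatment indicator, with a fixed limiting fraction treated. Let the contrast be the treatment coefficient, and let $d$ be the standardised indicator. Then $a$ is proportional to the residual of $d$ on the other regressors, and $(a^Td)^2/n\to1-\kappa$. The rest of $a$ has a uniform direction orthogonal to $\mathbf X_0$.

So $\alpha=\sqrt{1-\kappa}\,d_*+\sqrt\kappa\,g$, where $d_*$ has the limiting law of the $d_i$ and $g$ is an independent standard normal. The criterion becomes

$$E\Big|g+\sqrt{(1-\kappa)/\kappa}\;d_*\Big|\ge1 .$$

The largest admissible $\kappa$ is about $0.65$ when half the units are treated, $0.58$ when a tenth are treated, and $0.21$ when one in a hundred is treated.

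## 5. Proofs

**Lemma 5.1.** *Under any law in $\mathcal P_K$, a symmetric matrix $\mathbf A$ satisfies*

$$E\,\mathbf e^T\mathbf A\mathbf e=\sum\mathbf A_{ii}\tau_i^2,\qquad\operatorname{Var}(\mathbf e^T\mathbf A\mathbf e)\le2K\|\mathbf A\|_F^2 .\tag{5.1}$$

*If $\mathbf A\ge0$, then for $\epsilon>0$,*

$$P\big[\mathbf y^T\mathbf A\mathbf y<\mathbf e^T\mathbf A\mathbf e-\epsilon\big]\le K^{1/2}\|\mathbf A\|/\epsilon .\tag{5.2}$$

**Proof of Lemma 5.1.** The variance equals $\sum\mathbf A_{ii}^2\operatorname{Var}(e_i^2)+2\sum_{i\ne j}\mathbf A_{ij}^2\tau_i^2\tau_j^2$, and $\tau_i^2\le K^{1/2}$. This gives (5.1).

Let $s=\mathbf f^T\mathbf A\mathbf f$. Then $\mathbf y^T\mathbf A\mathbf y-\mathbf e^T\mathbf A\mathbf e=s+2\mathbf f^T\mathbf A\mathbf e$ has mean $s$ and variance at most $4K^{1/2}\|\mathbf A\|s$. Chebyshev's inequality and $(s+\epsilon)^2\ge4s\epsilon$ give (5.2). ∎

For $v\in[0,\infty)^n$, define

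$$\Delta_n(v)=\min\Big\{\sum|\mathbf A_{ii}-v_i|+\|\mathbf A\|_F:\ \mathbf A\ge0,\ \mathbf A\mathbf X=0\Big\},\qquad\Delta_n=\Delta_n(a\circ a).$$

Note that $|\Delta_n(v)-\Delta_n(v')|\le\sum|v_i-v_i'|$.

**Lemma 5.2.** *We have $\delta_n\le5\Delta_n$. Also, there are a diagonal $\mathbf Y$ with $\|\mathbf Y\|\le1$ and a symmetric $\mathbf E$ with $\|\mathbf E\|_F\le1$ such that*

$$\mathbf Q^T\mathbf Y\mathbf Q+\mathbf E\ge0,\qquad a^T\mathbf Ya=-\Delta_n .$$

**Proof of Lemma 5.2.** Let $\mathbf A$ attain $\Delta_n$, and let $b\sim N(0,\mathbf A)$. If $\mathbf A_{ii}>0$, put $W_i=\operatorname{sgn}(a_i)b_i/\mathbf A_{ii}^{1/2}$, with $\operatorname{sgn}(0)=1$. Otherwise let $W_i$ be an independent standard normal. Let $\mathbf C$ be the correlation matrix of $W$. Then

$$E\|\mathbf DW-b\|^2=\sum\big(|a_i|-\mathbf A_{ii}^{1/2}\big)^2\le\sum|a_i^2-\mathbf A_{ii}|\le\Delta_n .$$

Since $\mathbf Pb=0$, we get $\operatorname{tr}(\mathbf P\mathbf D\mathbf C\mathbf D)\le\Delta_n$. By Minkowski's inequality,

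$$\|\mathbf D\mathbf C\mathbf D\|^{1/2}\le\|\mathbf A\|^{1/2}+\Delta_n^{1/2}\le2\Delta_n^{1/2}.$$

As $\operatorname{tr}\mathbf D\mathbf C\mathbf D=1$, it follows that $\|\mathbf D\mathbf C\mathbf D\|_F^2\le4\Delta_n$. This proves the first claim.

For the second, write $\mathbf A=\mathbf Q\mathbf B\mathbf Q^T$. Then

$$\Delta_n=\min_{\mathbf B\ge0}\ \max_{\mathbf Y,\mathbf E}\ \big\{\operatorname{tr}[(\mathbf Q^T\mathbf Y\mathbf Q+\mathbf E)\mathbf B]-a^T\mathbf Ya\big\},$$

where the maximum is over diagonal $\mathbf Y$ with $\|\mathbf Y\|\le1$ and symmetric $\mathbf E$ with $\|\mathbf E\|_F\le1$. This set is compact and convex, so the minimax theorem lets us exchange the two operations. The infimum over $\mathbf B$ is $-a^T\mathbf Ya$ if $\mathbf Q^T\mathbf Y\mathbf Q+\mathbf E\ge0$, and is $-\infty$ otherwise. ∎

We twice use the following consequence of the Schur complement formula. If $\mathbf S$ is symmetric and $\mathbf Q^T\mathbf S\mathbf Q>0$, then $\mathbf S+s\mathbf P\ge0$ for all large $s$.

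**Proof of Theorem 3.1.** We treat non-random designs. Random designs follow by passing to almost surely convergent subsequences.

*Proof of* (3.1), *and of* (i) ⇒ (ii). Let $\mathbf J=\mathbf W_D\mathbf X(\mathbf X^T\mathbf W_D\mathbf X)^{-1}\mathbf X^T$. Then $\xi^T\hat\beta_B=(\mathbf Ja)^T\mathbf y$, $\mathbf J=\mathbf J\mathbf P$ and $\|\mathbf J\|\le3$. Since $a$ lies in the column space of $\mathbf X$, the matrix $\mathbf J$ fixes $\mathbf W_Da=a+\sigma_n\mathbf D\tilde W$. Therefore $\sigma_n^{-1}\xi^T(\hat\beta_B-\hat\beta)=b^T\mathbf y$, with

$$b=\sigma_n^{-1}(\mathbf Ja-a)=\mathbf D\tilde W-\mathbf J\mathbf P\mathbf D\tilde W,\qquad\mathbf X^Tb=0 .\tag{5.3}$$

Hence $\|b-\mathbf DW\|\le4\|\mathbf D(\tilde W-W)\|+3\|\mathbf P\mathbf DW\|$. It follows that

$$E\,\mathrm E_B\big[(b-\mathbf DW)^T\mathbf e\big]^2\le K^{1/2}(32r_n+18\delta_n).\tag{5.4}$$

Under a correct model, $V_{\rm BBS}=\mathrm E_B(b^T\mathbf e)^2$. Put $V^*=\mathrm E_B(W^T\mathbf D\mathbf e)^2=\mathbf e^T\mathbf D\mathbf C\mathbf D\mathbf e$. By Minkowski's inequality, $E(V_{\rm BBS}^{1/2}-V^{*1/2})^2$ is at most the right side of (5.4). By (5.1), $EV^*=V_n$ and

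$$E\big(V^{*1/2}-V_n^{1/2}\big)^2\le\operatorname{Var}(V^*)/V_n\le2K^2\delta_n .$$

This proves (3.1), and so (i) implies (ii).

Given the data, $W^T\mathbf D\mathbf e$ is exactly $N(0,V^*)$. Also $\sum a_i^4\le\delta_n$, so under (i) Lyapunov's theorem applies to $a^T\mathbf e$. Together with (5.4), these facts prove the assertion about distributions.

*Proof of* (ii) ⇒ (iii) ⇒ (iv). By (5.3) the BBS is a linear scheme, so (ii) implies (iii).

Now let (1.4) be robust. With $N(0,\mathbf I)$ errors, $\mathbf e^T\mathbf A\mathbf e$ is the sum of $\|\mathbf A\|\chi_1^2$ and an independent variable. It can converge to a constant only if $\|\mathbf A\|\to0$. Robustness at $\mathbf f=0$ gives $\mathbf e^T\mathbf A\mathbf e/V_n\to1$ uniformly, and (5.2) then gives (1.3). Thus every robust linear resampling estimator is safe.

*Proof of* (iv) ⇒ (i). Suppose (i) fails. By Lemma 5.2, $\Delta_n\ge\eta>0$ along a subsequence. With $\mathbf Y$ and $\mathbf E$ from that lemma, put

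$$\mathbf S=(\mathbf Y+\mathbf Q\mathbf E\mathbf Q^T+n^{-1/2}\mathbf M)/8 .$$

Then $\mathbf Q^T\mathbf S\mathbf Q>0$, so $\mathbf S+s\mathbf P\ge0$ for some $s>0$. Consider two mixtures, in each of which $\mathbf f$ and $\mathbf e$ are independent.

- Under $H_0$, $\mathbf f\sim N(0,\mathbf S+s\mathbf P)$ and $\mathbf e\sim N(0,\mathbf I)$. Each component lies in $\mathcal P_4$ and has $V_n=1$.
- Under $H_1$, $\mathbf f\sim N(0,s\mathbf P)$ and $\mathbf e\sim N(0,\mathbf I+\mathbf Y/8)$. Each component lies in $\mathcal P_4^0$ and has $V_n\le1-\eta/8$.

Under $H_j$ the vector $\mathbf y$ is $N(0,\Omega_j)$, with $\|\Omega_0-\Omega_1\|_F\le1/4$ and $\Omega_1\ge(7/8)\mathbf I$. The eigenvalues $\lambda_k$ of $\Omega_1^{-1/2}(\Omega_0-\Omega_1)\Omega_1^{-1/2}$ therefore satisfy $\sum\lambda_k^2\le(2/7)^2$. The Kullback–Leibler divergence is

$$\tfrac12\sum[\lambda_k-\log(1+\lambda_k)]\le\tfrac12\sum\lambda_k^2 .$$

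By Pinsker's inequality, the total variation distance is at most $1/7$.

If $\hat V$ is safe, the event $\{\hat V\ge1-\eta/16\}$ has probability tending to one under $H_0$. If $\hat V$ is robust, it has probability tending to zero under $H_1$. So $\hat V$ cannot be both. ∎

We turn to random designs.

**Lemma 5.3.** *Assume* (1.5). *Given $a$, the column space of $\mathbf X$ is distributed as that of $(\mathbf X_0,a,\mathbf Z^\circ)$. Here $\mathbf Z^\circ$ is an $n\times q$ matrix of independent standard normals, and $q=p-\operatorname{rank}(\mathbf X_0,a)$.*

**Proof of Lemma 5.3.** Let $\mathbf O$ be an orthogonal matrix fixing the columns of $\mathbf X_0$. Then $\mathbf O\mathbf X$ has the law of $\mathbf X$, and replacing $\mathbf X$ by $\mathbf O\mathbf X$ replaces $a$ by $\mathbf Oa$. So the joint law of $a$ and the column space is invariant under this compact group.

The conditional law of the column space given $a$ is then invariant under the subgroup that also fixes $a$. The column space contains $\mathbf X_0$ and $a$. Its orthogonal complement is therefore uniform among the $(n-p)$-dimensional subspaces orthogonal to $(\mathbf X_0,a)$. The same is true for $(\mathbf X_0,a,\mathbf Z^\circ)$. ∎

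The next lemma constructs the required matrix $\mathbf A$ as the imaginary part of a resolvent. The leave-one-out analysis in Step 3 is the standard one for sample covariance matrices, as in Silverstein and Bai (1995).

**Lemma 5.4.** *Let $\mathbf Z$ be $n\times q$, with $q/n\to\kappa\in(0,1)$ and i.i.d. entries from a fixed law with mean $0$, variance $1$ and finite fourth moment. Let the column space of $\mathbf X$ be spanned by $\mathbf Z$ and $o(n)$ further vectors. Let $t_1,\dots,t_n\ge0$ be non-random. Suppose their empirical law converges, together with its second moment, to the law of a variable $t$ with*

$$(Et)^2\ge\kappa Et^2>0 .$$

*Then $\Delta_n(t_1^2/n,\dots,t_n^2/n)\to0$ in probability.*

**Proof of Lemma 5.4.** Replace $t$ by $\min(t,L)+\epsilon$, and likewise each $t_j$. For small $\epsilon$ and then large $L$, the inequality becomes strict, while the limit of $n^{-1}\sum|\text{change in }t_j^2|$ is arbitrarily small. We may thus assume that the $t_j$ lie in a fixed compact subset of $(0,\infty)$, and that $(Et)^2>\kappa Et^2$. Put $u_j=1/t_j$ and $u=1/t$.

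*Step 1. The spectral parameter.* For $\operatorname{Im}\omega>0$, let

$$G(\omega)=E\frac1{u-\omega},\qquad\Psi(\omega)=\omega+\frac\kappa{G(\omega)},\qquad R(\omega)=\frac{\kappa E|u-\omega|^{-2}}{|G(\omega)|^2}.$$

Direct calculation gives $\operatorname{Im}\Psi(\omega)=[1-R(\omega)]\operatorname{Im}\omega$, and

$$\Psi(\omega_1)-\Psi(\omega_2)=(\omega_1-\omega_2)\Big[1-\frac{\kappa E\{(u-\omega_1)^{-1}(u-\omega_2)^{-1}\}}{G(\omega_1)G(\omega_2)}\Big].$$

By the Cauchy–Schwarz inequality, $\Psi$ is one-to-one on $\{R<1\}=\{\operatorname{Im}\Psi>0\}$.

As $\eta\downarrow0$, $R(\mathrm i\eta)\to\kappa Et^2/(Et)^2<1$. Fix a small $\eta>0$ and put $\zeta=\Psi(\mathrm i\eta)$. Then $\operatorname{Im}\zeta>0$, and $\mathrm i\eta$ is the only solution of $\Psi(\omega)=\zeta$ in the upper half plane.

*Step 2. The matrix.* Bai and Yin (1993) showed that $n^{-1}\lambda_{\min}(\mathbf Z^T\mathbf Z)\to(1-\sqrt\kappa)^2$ under our assumptions on $\mathbf Z$. In particular, $\mathbf Z$ has full rank with probability tending to one.

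Let the columns of $\mathbf Q_1$ be an orthonormal basis of the null space of $\mathbf Z^T$. Let $\Lambda=\operatorname{diag}(u_j-\zeta)$, and define

$$\Pi=\mathbf Q_1(\mathbf Q_1^T\Lambda\mathbf Q_1)^{-1}\mathbf Q_1^T,\qquad\mathbf A_0=(n\eta)^{-1}\operatorname{Im}\Pi .$$

The middle factor of $\Pi$ is the resolvent of a real symmetric matrix at $\zeta$. Hence $\mathbf A_0$ is real, $\mathbf A_0\ge0$, $\mathbf A_0\mathbf Z=0$, and $\|\mathbf A_0\|\le(n\eta\operatorname{Im}\zeta)^{-1}$.

*Step 3. Its diagonal.* Let $\mathbf z_j^T$ be row $j$ of $\mathbf Z$. Put

$$\mathbf S=\mathbf Z^T\Lambda^{-1}\mathbf Z,\qquad\mathbf S_j=\mathbf S-\mathbf z_j\mathbf z_j^T/(u_j-\zeta).$$

The numbers $\operatorname{Im}(u_j-\zeta)^{-1}$ are bounded below by some $c>0$, so $\operatorname{Im}\mathbf S\ge c\mathbf Z^T\mathbf Z$. Therefore $\|\mathbf S^{-1}\|=O_P(n^{-1})$ and $\operatorname{Im}\mathbf S^{-1}\le0$. The same holds for $\mathbf S_j$, with probability bounds that do not depend on $j$.

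We have

$$\Pi=\Lambda^{-1}-\Lambda^{-1}\mathbf Z\mathbf S^{-1}\mathbf Z^T\Lambda^{-1}.$$

Indeed, both sides send $\mathbf Z$ to $0$ and $\Lambda\mathbf Q_1$ to $\mathbf Q_1$, and the columns of these two matrices span $\mathbb C^n$. The Sherman–Morrison formula now gives

$$\Pi_{jj}=\big(u_j-\zeta+\mathbf z_j^T\mathbf S_j^{-1}\mathbf z_j\big)^{-1}.$$

Given $\mathbf S_j$, the quadratic form has mean $\operatorname{tr}\mathbf S_j^{-1}$ and variance $O(\|\mathbf S_j^{-1}\|_F^2)=O_P(n^{-1})$. Also $\mathbf S_j^{-1}-\mathbf S^{-1}$ has rank at most one, so its trace is $O_P(n^{-1})$.

Put $\omega_n=\zeta-\operatorname{tr}\mathbf S^{-1}$. Then $\omega_n=O_P(1)$ and $\operatorname{Im}\omega_n\ge\operatorname{Im}\zeta$. Both $\Pi_{jj}$ and $(u_j-\omega_n)^{-1}$ are bounded by $1/\operatorname{Im}\zeta$, so

$$n^{-1}\sum_j\big|\Pi_{jj}-(u_j-\omega_n)^{-1}\big|\to0\quad\text{in probability}.\tag{5.5}$$

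By the definition of $\Pi$, $\operatorname{tr}(\Lambda\Pi)=n-q$. The average $n^{-1}\sum(u_j-\omega)^{-1}$ converges to $G(\omega)$ uniformly on compact subsets of the upper half plane. So (5.5) gives

$$1+(\omega_n-\zeta)G(\omega_n)\to1-\kappa,$$

that is, $\Psi(\omega_n)\to\zeta$. By compactness and Step 1, $\omega_n\to\mathrm i\eta$ in probability. Taking imaginary parts in (5.5),

$$\sum_j\Big|(\mathbf A_0)_{jj}-\frac{t_j^2}{n(1+\eta^2t_j^2)}\Big|\to0\quad\text{in probability}.$$

*Step 4. The remaining regressors.* Put $\mathbf A=\mathbf M\mathbf A_0\mathbf M$, so that $\mathbf A\ge0$ and $\mathbf A\mathbf X=0$. The projection $\mathbf Q_1\mathbf Q_1^T-\mathbf M$ has rank $o(n)$. Hence $\mathbf A-\mathbf A_0$ has rank $o(n)$ and norm $O(n^{-1})$, and its singular values sum to $o(1)$. This sum bounds $\sum|\mathbf A_{jj}-(\mathbf A_0)_{jj}|$.

Finally, $\|\mathbf A\|_F=O(n^{-1/2})$. Thus

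$$\Delta_n(t_1^2/n,\dots,t_n^2/n)\le\eta^2\max_jt_j^4+o_P(1),$$

and $\eta$ can be taken arbitrarily small. ∎

When the $t_j$ are functions of $a$, we apply Lemma 5.4 conditionally on $a$, along subsequences on which (1.6) holds almost surely. Since $\sum a_i^2=1=E\alpha^2$, condition (1.6) includes convergence of second moments.

**Proof of Theorem 3.3.** (a) We use the escape theorem of Gordon (1988). Let $\mathcal S$ be a closed subset of the unit sphere of $\mathbb R^n$, and let $g\sim N(0,\mathbf I)$. If

$$\gamma=\frac q{\sqrt{q+1}}-E\max_{b\in\mathcal S}g^Tb>0,$$

then a uniformly distributed subspace of codimension $q$ meets $\mathcal S$ with probability at most $3.5\exp(-\gamma^2/18)$.

Condition on $a$ and use Lemma 5.3. Let

$$t_i=\max(n^{1/2}|a_i|,\ell),\qquad\mathbf U=\operatorname{diag}(1/t_i),\qquad\lambda=\kappa/Et .$$

By (3.2), $\lambda=Et/\rho$. Also $\lambda\le\kappa/\ell<1/\ell$.

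For $0<\lambda'<\lambda$, take $\mathcal S=\{b:\|b\|=1,\ b^T\mathbf Ub\le\lambda'\}$. If $\mathcal S$ is nonempty, the Cauchy–Schwarz inequality gives

$$E\max_{b\in\mathcal S}g^Tb\le(\lambda'\operatorname{tr}\mathbf U^{-1})^{1/2}=n^{1/2}\big(\kappa\lambda'/\lambda+o_P(1)\big)^{1/2}.$$

Since $q/n\to\kappa$, the null space of $\mathbf Z^{\circ T}$ misses $\mathcal S$ with probability tending to one. That null space contains the residual space. Therefore

$$\mathbf Q^T\mathbf U\mathbf Q\ge(\lambda-o_P(1))\mathbf I .$$

Put $\mathbf T_0=(\ell^{-1}\mathbf I-\mathbf U)/(\ell^{-1}-\lambda)$, which has bounded nonnegative entries. Since $t=|\alpha|$ whenever $t\ne\ell$,

$$a^T\mathbf T_0a\to\frac{E\alpha^2(\ell^{-1}-t^{-1})}{\ell^{-1}-\lambda}=\frac{\rho/\ell-Et}{\ell^{-1}-Et/\rho}=\rho .$$

We have shown that

$$\mathbf Q^T\mathbf T_0\mathbf Q\le(1+o_P(1))\mathbf I,\qquad a^T\mathbf T_0a\to\rho\ \text{ in probability}.\tag{5.6}$$

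Now take $\mathbf T=(1-2\eta)\mathbf T_0+\eta\mathbf I$ with $\eta>0$ small.

(b) Take $\mathbf T$ from part (a), with $\epsilon/2$ in place of $\epsilon$. For large $s$, the matrix $\mathbf F=\mathbf I-\mathbf T+s\mathbf P$ is nonnegative definite.

The law $N(0,\mathbf I+s\mathbf P)$ is a mixture of the laws $P_\beta$. It is also the mixture of the laws $N(\mathbf f,\mathbf T)$ over $\mathbf f\sim N(0,\mathbf F)$. The latter laws lie in a fixed class $\mathcal P_K$ and have $V_n\ge\rho-\epsilon/2$. A safe estimator therefore exceeds $\rho-\epsilon$ with mixture probability tending to one. Since $V_n=1$ under $P_\beta$, the claim follows.

(c) By (3.2) and Lemmas 5.3 and 5.4, there is $\mathbf A\ge0$ with $\mathbf A\mathbf X=0$ and

$$\sum|\mathbf A_{ii}-t_i^2/n|+\|\mathbf A\|_F\to0 .$$

By (5.1), $\mathbf e^T\mathbf A\mathbf e=n^{-1}\sum t_i^2\tau_i^2+o_P(1)$ uniformly over $\mathcal P_K$. Since $t_i^2/n\ge a_i^2$, (5.2) shows that $\mathbf y^T\mathbf A\mathbf y$ is safe. Under a correct homoskedastic model, its ratio to $V_n$ tends to $Et^2=\rho$. ∎

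**Proof of Theorem 3.2.** If $\kappa\le(E|\alpha|)^2$, apply Lemmas 5.3 and 5.4 with $t_i=n^{1/2}|a_i|$. Then $\Delta_n\to0$, and Lemma 5.2 gives (i).

If $\kappa>(E|\alpha|)^2$, then $\rho>1$, and Theorem 3.3(b) shows that no safe estimator is robust. The last assertion follows from Example 1. ∎

**Proof of Theorem 3.4.** By Lemma 5.3 and Example 1, the joint law of $a$ and $\mathbf P$ does not depend on $\Sigma$. Sufficiency therefore follows from Theorem 3.2 and (3.1).

For necessity, let $\kappa>2/\pi$ and suppose that $\mathbf y^T\mathbf A\mathbf y$ is uniformly consistent. Let $\mathbf X=(d,\mathbf Z)$ with $d=\mathbf Z\gamma+g$, where all entries of $\mathbf Z$ and $g$ are independent standard normals. For fixed real $\theta$, take

$$\tau^2(\mathbf x_i)=2+\cos\{\theta(d_i-\mathbf z_i^T\gamma)\}=2+\cos(\theta g_i).$$

By uniformity, consistency persists if we draw $\gamma\sim N(0,n\mathbf I)$. The law of $\mathbf X$ does not depend on $\theta$.

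Take first $\theta=0$, so that $V_n=3$. Given $\mathbf X$, $\hat V$ is a nonnegative normal quadratic form with mean $3\operatorname{tr}\mathbf A$. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/12$. Hence $P[\operatorname{tr}\mathbf A>4]\to0$.

On $\{\operatorname{tr}\mathbf A\le4\}$, the second moment of $\hat V-V_n$ is bounded for every $\theta$. We may therefore take conditional expectations in $\hat V-V_n\to0$, and obtain

$$\sum(\mathbf A_{ii}-a_i^2)\,E[2+\cos(\theta g_i)\mid\mathbf X]\to0\quad\text{in probability}.\tag{5.7}$$

In particular, $\operatorname{tr}\mathbf A\to1$.

Let $\mathbf M_Z$ be the projection on the null space of $\mathbf Z^T$, and let $r=\mathbf M_Zd$. Then $a=r/\|r\|$ and $\|r\|^2/n\to1-\kappa$. Given $\mathbf X$, the vector $g$ is $N(\mathbf Nd,\mathbf I-\mathbf N)$, where $\mathbf N=(\mathbf I+n\mathbf Z\mathbf Z^T)^{-1}$. Also

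$$\|\mathbf N-\mathbf M_Z\|=O_P(n^{-2}),\qquad E\big[\|\mathbf Nd-r\|^2\mid\mathbf Z\big]=\operatorname{tr}(\mathbf N-\mathbf M_Z)=O_P(n^{-1}).$$

The diagonal entries of $\mathbf M_Z$ have beta laws, and their exponential tail bounds give $\max_i|(\mathbf M_Z)_{ii}-(1-\kappa)|\to0$. Thus, uniformly in $i$,

$$E[\cos(\theta g_i)\mid\mathbf X]=e^{-\kappa\theta^2/2}\cos(\theta r_i)+o_P(1).$$

So (5.7) gives $\sum(\mathbf A_{ii}-a_i^2)\cos(\theta r_i)\to0$ for every $\theta$.

Cosine transforms of integrable functions are uniformly dense among the even continuous functions vanishing at infinity. By dominated convergence, $\sum(\mathbf A_{ii}-a_i^2)h(r_i)\to0$ for every such function $h$.

Take $h(x)=1/\max(|x|/\sqrt{1-\kappa},\ell)$. Then $\max_i|h(r_i)-\mathbf U_{ii}|\to0$, and hence $\operatorname{tr}(\mathbf A\mathbf T_0)-a^T\mathbf T_0a\to0$. But (5.6) gives

$$\operatorname{tr}(\mathbf A\mathbf T_0)\le(1+o_P(1))\operatorname{tr}\mathbf A\to1,\qquad a^T\mathbf T_0a\to\rho>1 .$$

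This is a contradiction. ∎

The next proof chooses successive rank one updates so that an inverse matrix is a martingale. It is inspired by the coherent potential approximation of Soven (1967) and the barrier method of Batson, Spielman and Srivastava (2012).

**Proof of Theorem 3.5.** Part (b) follows from Lemmas 5.4 and 5.2, conditionally on $d$.

For part (a), let $\mathbf P_Z$ project on the columns of $\mathbf Z$, and put

$$\Gamma=\min_{\mathbf C}\operatorname{tr}\big[\mathbf P_Z\operatorname{diag}(d)\,\mathbf C\operatorname{diag}(d)\big].$$

Then $\delta_n\ge\Gamma/\|d\|^2$ and $0\le\Gamma\le\|d\|^2$. Since $\|d\|^2/n\to1$ in $L^1$, it suffices to bound $E\Gamma/n$ from below.

Fix $s>0$, and let $\mathbf v_k$ be the $k$th coordinate vector. Starting from $\mathbf N_0=\mathbf P_Z+s\mathbf I$, define

$$\mathbf R_{k-1}=\mathbf N_{k-1}^{-1},\qquad m_k=\frac{1-\mu/|d_k|}{(\mathbf R_{k-1})_{kk}},\qquad\mathbf N_k=\mathbf N_{k-1}-m_k\mathbf v_k\mathbf v_k^T .$$

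Since $m_k(\mathbf R_{k-1})_{kk}<1$, each $\mathbf N_k$ is positive definite. By the Sherman–Morrison formula,

$$\mathbf R_k=\mathbf R_{k-1}+\Big(\frac{|d_k|}\mu-1\Big)\frac{\mathbf R_{k-1}\mathbf v_k\mathbf v_k^T\mathbf R_{k-1}}{(\mathbf R_{k-1})_{kk}} .$$

The last matrix lies between $0$ and $\mathbf R_{k-1}$, and $|d_k|/\mu-1$ has mean zero. So $\mathbf R_k$ is an integrable martingale, and $E\mathbf R_k=\mathbf R_0$.

From $\mathbf N_n>0$ we get $\mathbf P_Z\ge\operatorname{diag}(m_k-s)$, and hence $\Gamma\ge\sum(m_k-s)d_k^2$. Note that $1/(\mathbf R_{k-1})_{kk}\le(\mathbf N_{k-1})_{kk}\le1+s$. Independence and Jensen's inequality give

$$E\,m_kd_k^2=(1-\mu^2)\,E\frac1{(\mathbf R_{k-1})_{kk}}\ge\frac{1-\mu^2}{(\mathbf R_0)_{kk}} .$$

Moreover, $\sum1/(\mathbf R_0)_{kk}\ge n^2/\operatorname{tr}\mathbf R_0$ and $n^{-1}\operatorname{tr}\mathbf R_0\to(1-\kappa+s)/\{s(1+s)\}$. Therefore

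$$\liminf\frac{E\Gamma}n\ge(1-\mu^2)\frac{s(1+s)}{1-\kappa+s}-s .$$

Choose $s$ so that $1-\kappa+s=\sqrt{\kappa(1-\kappa)(1-\mu^2)}/\mu$. This $s$ is positive exactly when $\kappa>\mu^2$, and substituting it gives the stated bound. ∎

**Proof of Proposition 3.1.** We have $V_H=\mathbf y^T\mathbf A\mathbf y$ with $\mathbf A=\mathbf M\operatorname{diag}(u)\mathbf M$. Here $\mathbf A_{ii}=a_i^2$ and

$$\|\mathbf A\|_F^2=u^T(\mathbf M\circ\mathbf M)u\le\frac{\sum a_i^4}{\lambda_{\min}(\mathbf M\circ\mathbf M)} .$$

Since $a$ is uniform on the sphere, $\sum a_i^4\to0$. By (5.1), it suffices to bound the denominator away from zero.

Put $m=n-p$. In law, $\mathbf M=\mathbf G(\mathbf G^T\mathbf G)^{-1}\mathbf G^T$, where $\mathbf G$ is an $n\times m$ standard normal matrix with rows $g_i^T$. With probability tending to one, $\mathbf M\ge\mathbf G\mathbf G^T/(5n)$. By Schur's product theorem, $25n^2\,\mathbf M\circ\mathbf M$ then dominates the Gram matrix of the $g_ig_i^T$. That matrix in turn dominates the Gram matrix of their traceless parts $\mathbf S_i=g_ig_i^T-\|g_i\|^2\mathbf I/m$.

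The diagonal entries of the last Gram matrix all exceed $m^2/2$ with probability tending to one. Let $\mathbf O$ be its off-diagonal part, so that $E\mathbf O_{ij}^4=O(n^4)$. The covariance operator of $\mathbf S_1$ is twice the identity on traceless symmetric matrices. Hence $E\,\mathbf O_{12}\mathbf O_{23}\mathbf O_{34}\mathbf O_{41}\le16m^2$.

Separating the terms with four distinct indices from the $O(n^3)$ others gives $E\operatorname{tr}\mathbf O^4=O(n^7)$. So $\|\mathbf O\|=O_P(n^{7/4})=o_P(m^2)$, which gives the required bound. ∎
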